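# Sharp Complexity Bounds for the Divide-and-Cut Algorithm on Linear Programs with a Fixed Number of Multiplicative Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case number of iterations of the divide-and-cut algorithm of Kuno, Konno and Irie for linear programs with $p$ multiplicative constraints. For fixed $p$, fixed logarithmic ranges $w_1,\dots,w_p>0$ and tolerance $\epsilon\to0$, it is $(1+o(1))\prod_j(4/\epsilon)\ln\cosh(w_j/2)$. This is the square of the order $\epsilon^{-p/2}$, which bisection attains and no choice of splitting points can improve. The order $\epsilon^{-p}$ persists under any choice of branching constraint and under range reduction. On instances whose optimal value can be certified by $K\ge2$ boxes, the worst-case number of iterations with a bound below that value is $\Theta(\epsilon^{-p}\min\{1,K\sqrt\epsilon\})$. For $p\ge3$, we also construct an instance with $3p+1$ variables which one split solves exactly, but on which the algorithm takes $\Omega(\epsilon^{-(p-1)})$ iterations. The data of all our instances depend on $\epsilon$.

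**Key words:** Global optimization, linear multiplicative constraint, branch-and-bound, $\omega$-subdivision, worst-case complexity.

## 1. Introduction

Branch-and-bound is the standard deterministic method for problems whose nonconvexity is confined to a few variables. Every such algorithm has to decide where to split a region. Bisection splits it in the middle. The rule known as $\omega$-subdivision, which goes back to Falk-Soland [6] and Soland [11] for rectangles, splits it at the solution of the relaxed problem. See Horst-Tuy [7] for the convergence theory. Current solvers use the relaxed solution but keep the splitting point away from the ends of the interval. According to Speakman-Lee [12], their settings rest on intuition and experiment.

Kuno-Konno-Irie [8] applied $\omega$-subdivision to linear programs with $p$ multiplicative constraints, a class which is NP-hard already for $p=1$ by the result of Matsui [9]. They proved that their divide-and-cut algorithm, Algorithm DC, is finite for every tolerance $\epsilon>0$, but gave no bound. In their experiments the number of subproblems grew roughly like $\log(1/\epsilon)$. Another algorithm for this class is due to Benson [2].

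Several quantitative results are known for related methods. Vavasis [13] showed that a grid of $O(\epsilon^{-p/2})$ cells suffices for quadratic programs with $p$ negative eigenvalues. For bisection on multiplicative objectives, bounds of order $\epsilon^{-p}$ have been stated without matching examples (see e.g. Zhang [14]). In approximating a convex function of one variable, adaptive splitting loses nothing: Rote [10] proved the order $\epsilon^{-1/2}$ for adaptive rules and for bisection. Daskalakis-Diakonikolas-Yannakakis [3] further showed that the chord rule is within a factor $O(\log(1/\epsilon)/\log\log(1/\epsilon))$ of the best on every instance of fixed range. In integer programming, by contrast, Dey et al. [4] showed that branching only on fractional variables can be exponentially wasteful as the dimension grows. We know of no earlier iteration bound, upper or lower, for Algorithm DC.

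In this article we show exactly how far the finiteness theorem of [8] can be strengthened. For fixed $p$ and fixed positive ranges, we prove the following as $\epsilon\to0$, using instances that depend on $\epsilon$.

- The worst case of DC has order $\epsilon^{-p}$, and we find its leading constant (Theorems 2.2 and 3.5).
- The best possible order for a splitting rule is $\epsilon^{-p/2}$. If splits are made at relaxed solutions, neither another branching order nor range reduction improves on $\epsilon^{-p}$ (Proposition 2.3 and Theorem 3.6).
- If $K$ boxes certify the optimal value, DC reaches that bound or stops within $O(K\epsilon^{-(p-1/2)})$ iterations. This is tight for $2\le K\le\epsilon^{-1/2}$ (Theorems 2.4 and 3.5).
- For $p\ge3$, DC can need $\Omega(\epsilon^{-(p-1)})$ iterations on a problem whose size does not depend on $\epsilon$ (Theorem 4.3).

The comparison with the smallest certificate follows the viewpoint of [3]. To keep our instances small, we borrow the folding construction of Ben-Tal and Nemirovski [1].

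Section 2 restates the algorithm and proves the upper bounds. Section 3 constructs the matching instances, and Section 4 the example of bounded size. Section 5 discusses the scope of the results.

## 2. Upper Bounds in the $p$-Dimensional Space of Angles

The problem treated in [8] is

$$[\mathrm P]\quad\left|\begin{array}{ll}\text{minimize}&\boldsymbol c^{\mathrm T}\boldsymbol x\\ \text{subject to}&\boldsymbol x\in X=\{\boldsymbol x\in\mathbb R^n\mid A\boldsymbol x\ge\boldsymbol b,\ \boldsymbol x\ge\boldsymbol 0\}\\&(\boldsymbol d_{1j}^{\mathrm T}\boldsymbol x+\delta_{1j})(\boldsymbol d_{2j}^{\mathrm T}\boldsymbol x+\delta_{2j})\le1,\quad j=1,\dots,p,\end{array}\right.$$

where $A\in\mathbb R^{m\times n}$, and $X$ is bounded with nonempty interior. The minimum $\ell_{ij}$ and maximum $u_{ij}$ of $\boldsymbol d_{ij}^{\mathrm T}\boldsymbol x+\delta_{ij}$ on $X$ are assumed to satisfy $0\le\ell_{ij}<u_{ij}$ and $\ell_{1j}\ell_{2j}\le1<u_{1j}u_{2j}$. For $\boldsymbol z=(\boldsymbol z_1,\dots,\boldsymbol z_p)$ with $\boldsymbol z_j=(\xi_j,\eta_j)$, let

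$$f(\boldsymbol z)=\min\{\boldsymbol c^{\mathrm T}\boldsymbol x\mid\boldsymbol x\in X,\ \boldsymbol d_{1j}^{\mathrm T}\boldsymbol x+\delta_{1j}\le\xi_j,\ \boldsymbol d_{2j}^{\mathrm T}\boldsymbol x+\delta_{2j}\le\eta_j\ \text{ for all }j\},$$

with $\min\emptyset=+\infty$.

Put $\boldsymbol v(\tau)=(e^\tau,e^{-\tau})$. The point $(\xi,\eta)=\rho\boldsymbol v(\tau)$ is said to have *radius* $\rho=\sqrt{\xi\eta}$ and *angle* $\tau$. Let

$$B^0=I_1^0\times\dots\times I_p^0,\qquad I_j^0=[\,\ln\max\{\ell_{1j},1/u_{2j}\},\ -\ln\max\{\ell_{2j},1/u_{1j}\}\,].\tag{2.1}$$

We call $w_j=|I_j^0|$ the $j$th *range*. By [8, Lemmas 2.2 and 3.2], the optimal value $f^*$ of [P] is the minimum of $f(\boldsymbol v(\tau_1),\dots,\boldsymbol v(\tau_p))$ over $\boldsymbol\tau\in B^0$.

For $I=[a,b]$, let $H(I)$ be the triangle with vertices $\boldsymbol 0,\boldsymbol v(a),\boldsymbol v(b)$. The *chord* of $I$ is the segment from its left end $\boldsymbol v(a)$ to its right end $\boldsymbol v(b)$. For a box $B=I_1\times\dots\times I_p$, define

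$$\Psi(B)=H(I_1)\times\dots\times H(I_p),\qquad\underline f(B)=\min\{f(\boldsymbol z)\mid\boldsymbol z\in\Psi(B)\}.$$

We call $\underline f(B)$ the *bound* of $B$, and any minimizer a *relaxed solution*. Both come from one linear program. A point is *$\epsilon$-feasible* if all its $p$ radii are at most $\rho_\epsilon=\sqrt{1+\epsilon}$. In this notation, the algorithm of [8] reads as follows.

**Algorithm DC**

*Step 0.* Start with the list $\{B^0\}$.

*Step 1.* Take a box $B$ of least bound in the list. Stop if the bound is $+\infty$. Otherwise let $\boldsymbol z$ be a relaxed solution of $B$.

*Step 2.* If $\boldsymbol z$ is $\epsilon$-feasible, output it and stop. Otherwise choose $j$ such that $\boldsymbol z_j$ has the largest radius.

*Step 3.* Split the $j$th side of $B$ at the angle of $\boldsymbol z_j$. Replace $B$ by the resulting left and right children, and go to Step 1. □

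We count iterations by the number $N$ of splits. Throughout, $p$ and $w_1,\dots,w_p>0$ are fixed, and implied constants depend only on them. All results hold however ties among boxes, relaxed solutions and indices are broken.

Let us introduce

$$\theta(\rho)=\frac{\rho-1}{\rho+1},\qquad\phi(w)=\ln\cosh\frac w2,\qquad q_{[a,b]}(\tau)=\tanh\frac{\tau-a}2\,\tanh\frac{b-\tau}2,$$

and $\theta_\epsilon=\theta(\rho_\epsilon)=(1+o(1))\epsilon/4$. We also need the linear forms $T_\sigma(\xi,\eta)=(e^{-\sigma}\xi+e^\sigma\eta)/2$, which satisfy

$$T_\sigma(\rho\boldsymbol v(\tau))=\rho\cosh(\tau-\sigma).\tag{2.2}$$

**Lemma 2.1.** *Let $\tau\in I=[a,b]$ and $\rho\ge0$. Then $\rho\boldsymbol v(\tau)\in H(I)$ if and only if $\theta(\rho)\le q_I(\tau)$, with equality exactly on the chord. The radius along the chord increases up to the middle angle, where it equals $\cosh(|I|/2)$, and then decreases. Moreover,*

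$$\phi(b-a)=\phi(\tau-a)+\phi(b-\tau)+\ln(1+q_I(\tau)).\tag{2.3}$$

*Proof:* Put $x=(\tau-a)/2$ and $y=(b-\tau)/2$. The chord lies on the line $T_{(a+b)/2}=\cosh(x+y)$. By (2.2), its radius at angle $\tau$ is $\cosh(x+y)/\cosh(x-y)$. All assertions follow from this and from $\cosh(x\pm y)=\cosh x\cosh y\,(1\pm q_I(\tau))$. □

**Theorem 2.2.** *On every instance, Algorithm DC satisfies*

$$N+1\le\prod_{j=1}^p\left(1+\frac{\phi(w_j)}{\ln(1+\theta_\epsilon)}\right)=(1+o(1))\prod_{j=1}^p\frac{4\phi(w_j)}\epsilon.\tag{2.4}$$

*Proof:* Give an interval the weight $1+\phi(|I|)/\ln(1+\theta_\epsilon)$, and a box the product of the weights of its sides. Every split has $q_I(\tau)>\theta_\epsilon$ by Lemma 2.1. By (2.3), the total weight of the list never increases. Each of its $N+1$ boxes weighs at least one. □

For comparison, we record the usual volume bound for balanced splits, in the spirit of [13].

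**Proposition 2.3.** *Let $0<\mu\le1/2$, and replace the splitting point in Step 3 by any point leaving at least a fraction $\mu$ of the side in each child. Then*

$$N+1\le\prod_{j=1}^p\max\left\{1,\frac{w_j}{2\mu\operatorname{arsinh}\sqrt\epsilon}\right\}.\tag{2.5}$$

*Proof:* A side $I$ is split only if $\cosh(|I|/2)>\rho_\epsilon$, that is, $|I|>2\operatorname{arsinh}\sqrt\epsilon$. Hence every $j$th side has length at least $\min\{w_j,2\mu\operatorname{arsinh}\sqrt\epsilon\}$. Now compare volumes. □

The next bound adapts to the instance. A *certificate of size $K$ for $\gamma$* is a family of $K$ subboxes that cover $B^0$ and have bounds at least $\gamma$.

**Theorem 2.4.** *Let $0<\epsilon\le1$. If there is a certificate of size $K$ for $\gamma$, then DC splits $O(K\epsilon^{-(p-1/2)})$ boxes of bound less than $\gamma$.*

*Proof:* Let $S_j$ be the set of endpoints of the $j$th sides in the certificate, so that $|S_j|\le2K$. Define

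$$D(\boldsymbol\tau)=\min_j\operatorname{dist}(\tau_j,S_j),\qquad E(\boldsymbol\tau)=\max\{\sqrt\epsilon,D(\boldsymbol\tau)\}.$$

The function $E$ is 1-Lipschitz in the maximum norm.

Suppose that DC splits $B$ at a relaxed solution $\boldsymbol z$ with $f(\boldsymbol z)<\gamma$. Write $\boldsymbol z_j=\rho_j\boldsymbol v(\tau_j)$ with $\boldsymbol\tau\in B$. Some box $B'$ of the certificate contains $\boldsymbol\tau$, and $\boldsymbol z\notin\Psi(B')$. By Lemma 2.1, $\theta(\rho_j)>\tanh^2(D(\boldsymbol\tau)/2)$ for some $j$. Since the selected index $i$ has the largest radius,

$$q_{I_i}(\tau_i)\ge\max\{\theta_\epsilon,\tanh^2(D(\boldsymbol\tau)/2)\}\ge cE(\boldsymbol\tau)^2$$

for a constant $c>0$. Both pieces of $I_i$ therefore have length at least $cE(\boldsymbol\tau)^2\ge c\epsilon$. We may decrease $c$ so that $c\le\min_jw_j$ and $cE\le1$ on $B^0$.

The bound of a child is at least that of its parent. Thus the splits in question, if there are any, form a tree rooted at $B^0$. A leaf of this tree contains the point $\boldsymbol\tau$ of its parent. It also contains a box $Q\ni\boldsymbol\tau$ with one side of length $cE(\boldsymbol\tau)^2$ and the others of length $c\epsilon$. On $Q$ we have $E\le2E(\boldsymbol\tau)$. Hence the integral of $E^{-2}$ over each leaf is at least $c^p\epsilon^{p-1}/4$.

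On the other hand,

$$E(\boldsymbol\tau)^{-2}\le\sum_{j=1}^p\sum_{s\in S_j}\frac1{\max\{\epsilon,(\tau_j-s)^2\}},\qquad\int_{\mathbb R}\frac{dt}{\max\{\epsilon,t^2\}}=\frac4{\sqrt\epsilon}.$$

So the integral over $B^0$ is $O(K/\sqrt\epsilon)$. Since the leaves have disjoint interiors, the assertion follows. □

## 3. Worst-Case Instances for the Divide-and-Cut Algorithm

From now on, $\epsilon$ is sufficiently small. Let $f_\epsilon\le f^*$ be the least value of $f$ at an $\epsilon$-feasible point of $\Psi(B^0)$. When DC stops, all bounds in the list are at least $f_\epsilon$. Consequently,

$$\text{every generated box with }\underline f(B)<f_\epsilon\text{ is eventually split.}\tag{3.1}$$

### 3.1. Building Blocks

For $h>0$ and an integer $k\ge0$, let

$$g_{h,k}=\min\{T_{ih}\mid i=0,1,\dots,2^k-1\}.$$

This function on $\mathbb R^2$ is concave and nondecreasing. By (2.2), at a point of radius $\rho>0$ and angle $\tau$,

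$$g_{h,k}\ge\rho,\qquad\text{and}\qquad g_{h,k}<\rho\cosh h\ \text{ if }\ 0\le\tau<2^kh.\tag{3.2}$$

The following lemma is the folding construction of [1], written for the hyperbola.

**Lemma 3.1.** *The condition $g_{h,k}(\boldsymbol y)\ge t$ can be expressed by $2k+1$ linear inequalities with $k$ auxiliary variables. They can all be satisfied strictly if $g_{h,k}(\boldsymbol y)>t$.*

*Proof:* The case $k=0$ is clear. Let $\sigma=(2^k-\frac12)h$, and write $\boldsymbol y=\alpha\boldsymbol v(\sigma)+\beta\boldsymbol v'(\sigma)$, where $\alpha,\beta$ are linear in $\boldsymbol y$. Then $T_{\sigma\mp d}(\boldsymbol y)=\alpha\cosh d\pm\beta\sinh d$. The grid points of $g_{h,k+1}$ form pairs $\sigma\mp d$ with $d>0$, and $\sigma-d$ runs over the grid of $g_{h,k}$. Therefore

$$g_{h,k+1}(\boldsymbol y)=\max\{g_{h,k}(\alpha\boldsymbol v(\sigma)-x\boldsymbol v'(\sigma))\mid x\ge\beta,\ x\ge-\beta\}.$$

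Both assertions follow by induction, taking $x$ slightly above $|\beta|$ for the second. □

We specify an instance by a box $B^0$ and a function $f_0$. The function is built from affine functions and functions $-g_{h,k}(\boldsymbol z_j)$ by nonnegative combinations and maxima. It is nonincreasing in all variables and strictly decreasing in each $\eta_j$. We may also impose one constraint $g_{h,k}(\boldsymbol z_p)\ge r$ with $r<\sqrt2$, setting $f_0=+\infty$ where it fails.

For $I_j^0=[a,b]$, let $Y_j=[e^a,2e^b]\times[e^{-b},2e^{-a}]$, and put $Y=\prod_jY_j$. The instance is

$$\left|\begin{array}{ll}\text{minimize}&x_0\\\text{subject to}&x_0\ge f_0(\boldsymbol z),\quad\boldsymbol z\in Y\\&\xi_j\eta_j\le1,\quad j=1,\dots,p.\end{array}\right.\tag{3.3}$$

We linearize the first constraint by Lemma 3.1, put sufficiently loose bounds on $x_0$ and the auxiliary variables, and translate all lower bounds to zero. This gives a problem [P] whose polytope has nonempty interior.

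The upper left and lower right corners of $Y_j$ have radius $\sqrt2$. Hence $\ell_{ij}$ and $u_{ij}$ are the bounds of $Y_j$, the assumptions on [P] hold, and (2.1) returns the prescribed box. By monotonicity, $f=f_0$ on $Y$ and $f=+\infty$ on $\Psi(B^0)\setminus Y$. All chords lie in the sets $Y_j$, and scaling up any $\boldsymbol z_j$ strictly decreases a finite value of $f_0$. Thus *every component of a relaxed solution lies on its chord*.

Given a level $s>1$ with $s=1+O(\epsilon)$, call an interval *wide* if its length exceeds $h_s=2\operatorname{arcosh}s=O(\sqrt\epsilon)$. Equivalently, its chord contains a point of radius greater than $s$.

**Lemma 3.2.** *Suppose that a box with side lengths $w_1,\dots,w_d$ is partitioned into boxes without wide sides by finitely many splits, each with $q_I(\tau)\le\kappa$. Then there are at least $(1-o(1))\prod_{j\le d}(\phi(w_j)/\kappa)$ boxes.*

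*Proof:* Give an interval the weight $1+(\phi(|I|)-|I|h_s/8)^+/\kappa$, and a box the product of the weights of its sides. By (2.3), no split decreases the total weight. Since $\phi(w)\le w^2/8$, every final box has weight one. □

The next function forces splits with small $q_I(\tau)$. Let $I_j^0=[0,w_j]$, and let $g_j=g_{\epsilon^2,k_j}$, where $k_j$ is the least integer with $2^{k_j}\epsilon^2>w_j$. By (3.2), $\rho\le g_j\le\rho+\epsilon^2$ at every point of $H(I_j^0)$ of radius $\rho$. Define

$$F_j^s(\boldsymbol z_j)=-\eta_j+\epsilon^{-2}(s-g_j(\boldsymbol z_j))^+.\tag{3.4}$$

**Lemma 3.3.** *Every minimizer of $F_j^s$ on the chord of $I\subseteq I_j^0$ has radius at most $s$. If $I$ is wide, its radius exceeds $s-2\epsilon^2$.*

*Proof:* At a chord point of radius greater than $s$, a small move to the left keeps the second term of (3.4) zero and increases $\eta_j$. Such a point is not a minimizer. If $I$ is wide, $F_j^s$ is negative at the middle of the chord. A minimizer then satisfies $\epsilon^{-2}(s-g_j)<\eta_j\le1$, so its radius is at least $g_j-\epsilon^2>s-2\epsilon^2$. □

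### 3.2. Sharpness of the Upper Bounds

We use the $p$th constraint as a lock. It stays slightly violated, which prevents DC from stopping, but DC attends to it only when no other constraint is more violated.

Let $I_p^0=[0,w_p]$, and choose $h$ and $k$ with

$$0<h\le\sqrt\epsilon\le\lambda:=2^kh\le w_p-2\epsilon^{1/4}.\tag{3.5}$$

Put

$$r=\rho_\epsilon\cosh h,\qquad\tau^*=\lambda-h+\operatorname{arcosh}r,\qquad\bar\eta=\rho_\epsilon e^{-\lambda}.$$

Then $r=1+\Theta(\epsilon)$ and $\lambda<\tau^*\le w_p-\epsilon^{1/4}$. Call $\boldsymbol z_p$ *admissible* if $g_{h,k}(\boldsymbol z_p)\ge r$. Every point of radius at least one and angle at least $\tau^*$ is admissible. By (3.2),

$$\text{an admissible point with angle in }[0,\lambda)\text{ has radius greater than }\rho_\epsilon.\tag{3.6}$$

Starting with $a_0=0$, define a sequence as follows. As long as $a_i\le\lambda-\epsilon$, let $\boldsymbol y^i$ be the leftmost admissible point on the chord of $J_i=[a_i,w_p]$, and let $a_{i+1}\le\tau^*$ be its angle. The left end of this chord is not admissible. Hence $g_{h,k}(\boldsymbol y^i)=r$, and $\boldsymbol y^i$ has radius at most $r$.

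By (3.6), $q_{J_i}(a_{i+1})>\theta_\epsilon$ whenever $a_{i+1}<\lambda$. So there is a last index $L$ with $a_L\le\lambda-\epsilon$. A box is *locked* if its $p$th side is $J_i$ for some $i<L$.

Let $F(\boldsymbol z_1,\dots,\boldsymbol z_{p-1},\xi_p)$ be a finite function built as in Section 3.1, nonincreasing and strictly decreasing in $\eta_1,\dots,\eta_{p-1}$. Assume that $|F|$ and the Lipschitz constant of $F$ are $O(\epsilon^{-2})$ on $Y$. We consider (3.3) with $\boldsymbol z_p$ required to be admissible and

$$f_0=\max\Big\{F+\epsilon^{-4}(\bar\eta-\eta_p),\ \ -\sum_{j<p}\eta_j+2\epsilon^{-4}(\bar\eta-\eta_p)\Big\}.\tag{3.7}$$

**Lemma 3.4.** *This instance has the following properties.*

*(a) $L\ge(1-o(1))\,\lambda\phi(w_p)/(w_p\theta(r))$.*

*(b) In a locked box with $p$th side $J_i$, every relaxed solution has $\boldsymbol z_p=\boldsymbol y^i$, and its other components minimize $F$ on their chords.*

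*(c) Every locked box has bound less than $f_\epsilon$. If DC generates one with $p$th side $J_i$, it splits at least $L-i$ locked boxes in the subtree rooted there.*

*(d) A suitable set of $2^k$ splits gives a certificate for $f^*$ in which every box of least bound has a unique relaxed solution, and this solution is exactly feasible and optimal.*

*Proof:* (a) For $i\le L$ we have $q_{J_i}(a_{i+1})\le\theta(r)$ and $w_p-a_{i+1}\ge\epsilon^{1/4}$. Hence $a_{i+1}-a_i=O(\epsilon^{3/4})$, and $\phi(a_{i+1}-a_i)=O(\epsilon^{3/2})$. Summing (2.3) over $i=0,\dots,L$ gives

$$(L+1)(1+o(1))\theta(r)\ge\phi(w_p)-\phi(w_p-a_{L+1})\ge a_{L+1}\phi(w_p)/w_p,$$

where the last step uses the convexity of $\phi$. Since $a_{L+1}>\lambda-\epsilon$ and $\lambda\ge\sqrt\epsilon$, we obtain (a).

(b) Along the $p$th chord, $d\eta_p/d\xi_p\le-e^{-2w_p}$. Both terms of the maximum in (3.7) therefore increase strictly from left to right, and $\boldsymbol z_p=\boldsymbol y^i$. By (3.6), this point has $\eta_p>\rho_\epsilon e^{-\lambda+\epsilon}=\bar\eta+\Omega(\epsilon)$. The first term is then the larger one, whatever the other components are.

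(c) The last estimate shows that a locked box has bound at most $-\Omega(\epsilon^{-3})$. An $\epsilon$-feasible point of $\Psi(B^0)$ with finite value has $\eta_p\le\bar\eta$ by (3.6). Thus $f_\epsilon\ge-O(\epsilon^{-2})$, which proves the first assertion. Now follow right children from the given box. By (3.1) and the finiteness of DC, the $p$th side passes through all of $J_i,\dots,J_L$.

(d) Split $I_p^0$ at $(i-\frac12)h$ for $i=1,\dots,2^k-1$, and at $\tau^*$. On each of the first $2^k-1$ triangles, some $T_{ih}$ is at most $\cosh(h/2)<r$, so no point is admissible. On the next triangle, $T_{\lambda-h}\le r$, with equality only at $\boldsymbol v(\tau^*)$. On the last one, $\boldsymbol v(\tau^*)$ is the unique maximizer of $\eta_p$.

Let $\boldsymbol z_p^*=\boldsymbol v(\tau^*)$, and for $j<p$ let $\boldsymbol z_j^*$ be the left end of the chord of $I_j^0$. In each of the last two boxes, $\boldsymbol z^*$ uniquely minimizes the second term of (3.7) among points of finite value. That term is the larger one at $\boldsymbol z^*$, because $\bar\eta-e^{-\tau^*}=\Omega(\epsilon)$. Hence $\boldsymbol z^*$ is the unique relaxed solution of both boxes. All its radii equal one, so $f(\boldsymbol z^*)=f^*$. □

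**Theorem 3.5.** *Fix $p\ge1$ and $w_1,\dots,w_p>0$. For every sufficiently small $\epsilon$, there are instances with these ranges, with $m,n=O(\log(1/\epsilon))$, and with the following properties.*

*(i) On one instance, DC makes*

$$N=(1+o(1))\prod_{j=1}^p\frac{4\ln\cosh(w_j/2)}\epsilon$$

*splits.*

*(ii) For each integer $K\ge2$, one instance has a certificate of size at most $K$ for $f^*$, and yet DC splits $\Omega(\epsilon^{-p}\min\{1,K\sqrt\epsilon\})$ boxes of bound less than $f^*$.*

*Proof:* Take $B^0=\prod_j[0,w_j]$, $s=r+3\epsilon^2$ and $F=\sum_{j<p}F_j^s$ in (3.7).

Consider a generated box whose $p$th side is $J_0$ and which has a wide side of index less than $p$. It is locked, so it is split. By Lemmas 3.3 and 3.4(b), some component of index less than $p$ has radius greater than $r$, whereas $\boldsymbol z_p$ has radius at most $r$. Hence a side of index less than $p$ is split, and this split has $q_I(\tau)\le\theta(s)=(1+o(1))\theta(r)$.

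These splits partition $B^0$ into boxes with $p$th side $J_0$ and no other wide side. Lemma 3.2 bounds their number from below, and each causes at least $L$ further splits by Lemma 3.4(c). Altogether DC splits at least

$$(1-o(1))\,\frac\lambda{w_p}\prod_{j=1}^p\frac{\phi(w_j)}{\theta(r)}\tag{3.8}$$

locked boxes, all of bound less than $f^*$.

For (i), let $\lambda=w_p-2\epsilon^{1/4}$, and take the least $k$ with $h=2^{-k}\lambda\le\epsilon$. Then $\theta(r)=(1+o(1))\epsilon/4$, and (3.8) matches (2.4).

For (ii), let $h=\sqrt\epsilon$, and let $2^k$ be the largest power of two not exceeding $\min\{K-1,w_p/(2\sqrt\epsilon)\}$. Apply (3.8) and Lemma 3.4(d).

In both cases, Lemma 3.1 gives the stated size. □

### 3.3. Other Branching Orders and Range Reduction

The lock exploits the choice of the most violated constraint. We now show that the order $\epsilon^{-p}$ is due to the splitting point alone. Consider any procedure which starts from the list $\{B^0\}$ and empties it by the following operations, applied in any order.

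- **Split.** Split any side of a box at the angle of the corresponding component of a relaxed solution.
- **Reduce.** For a box $B$ and an index $j$, take numbers $\ell$ and $u>0$ such that $\xi_j\ge\ell$ and $\eta_j\le u$ for all $\boldsymbol z\in\Psi(B)$ with $f(\boldsymbol z)<f_\epsilon$. Raise the left end of the $j$th side to $\ln\max\{\ell,1/u\}$ if this is larger, as in (2.1). The right end may be lowered symmetrically. A box that becomes empty is removed.
- **Delete.** Remove a box of bound at least $f_\epsilon$.

Algorithm DC is of this type. Since $f_\epsilon\le f^*$, the model also allows pruning and bound tightening with the optimal value known in advance.

**Theorem 3.6.** *Fix $p\ge1$ and $w_1,\dots,w_p>0$. For every sufficiently small $\epsilon$, there is an instance with these ranges and $m,n=O(\log(1/\epsilon))$ on which every such procedure makes at least*

$$(1-o(1))\prod_{j=1}^p\frac{\phi(w_j)}{p\epsilon}$$

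*splits and reductions. If splits at arbitrary points are allowed, $\Omega(\epsilon^{-p/2})$ of these operations are still necessary.*

*Proof:* Take $B^0=\prod_j[0,w_j]$, $s=1+p\epsilon$ and $f_0=\sum_{j=1}^pF_j^s$, without a lock. An $\epsilon$-feasible point has $g_j\le1+\epsilon/2+\epsilon^2$ for every $j$. Hence

$$f_\epsilon\ge(p^2-p/2)/\epsilon-2p\ge(p^2-p)/\epsilon.$$

Call $\boldsymbol z$ a *witness* for a box if all its components lie on their chords and one has radius at least $s$. Chord points have radius at least one, so a witness satisfies $f(\boldsymbol z)<(p-1)p/\epsilon\le f_\epsilon$. A box with a wide side has a witness and cannot be deleted.

Consider a reduction, in a box with a wide side, which raises the left end of $I=[a,b]$ to $t>a$. No other side can be wide, since otherwise some witness would have the component $\boldsymbol v(a)$. So $I$ is wide. Let $\tau$ be the least angle at which its chord has radius $s$. Some witness has the component $s\boldsymbol v(\tau)$, whence $t\le\tau+\ln s<b$.

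If $t\le\tau$, then $q_I(t)\le\theta(s)$. Otherwise the subadditivity of $\tanh$ gives

$$q_I(t)\le q_I(\tau)+\tanh(\tfrac12\ln s)=2\theta(s)\le p\epsilon.$$

Furthermore, $\tau$ lies in the left half of $I$, so

$$\tanh^2\frac{\tau-a}2\le\theta(s)=\tanh^2\frac{\operatorname{arcosh}s}2.$$

Therefore $t-a\le\operatorname{arcosh}s+\ln s\le h_s$. The reduction is thus a split with $q_I(t)\le p\epsilon$ whose discarded child has no wide side. The right end is treated in the same way.

Now regard all reductions as splits, and ignore everything done to boxes without wide sides. We obtain a partition of $B^0$ into boxes whose sides have length at most $h_s$. Comparing volumes proves the second assertion. Splits at relaxed solutions have $q_I(\tau)\le\theta(s)$ by Lemma 3.3, so Lemma 3.2 with $\kappa=p\epsilon$ proves the first. □

## 4. Example of Bounded Size

The instances above contain fine polygonal approximations of hyperbolas, and their size grows as $\epsilon$ decreases. We now dispense with these polygons. Two constraints will overtake each other in steps of order $\epsilon$, forming a clock which the other constraints follow.

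Let $p\ge3$, and use the lock with $k=0$ and $h=\lambda=\sqrt\epsilon$. Admissibility is then the single inequality $\xi_p+\eta_p\ge2r$. Put $\nu=8\epsilon$ and

$$I_2^0=[\ln(1+\nu/2),\ln100],\qquad I_j^0=[0,\ln100]\quad(j\ne2).$$

Let $\xi^0$ be the first coordinate of $\boldsymbol y^0$, which does not depend on $F$, and abbreviate $\sigma=\xi_p-\xi^0$. In (3.7) we take $F=-G$, where

$$G=200p\min\{\eta_1,\eta_2+2\sigma\}+\sum_{j=1}^{p-1}\big(\min\{\xi_j,\ \xi_1+\nu+\sigma,\ \xi_2+\nu\}+\eta_j\big).\tag{4.1}$$

With one auxiliary variable for each minimum, (3.3) has $3p+1$ variables. It has $3p+2$ linear inequalities besides the bounds, and $3p+1$ upper bounds.

We first note three facts about the lock. Lemma 3.4(a) gives $L=\Omega(\epsilon^{-1/2})$. In a locked box, the *violation* $\xi_p\eta_p-1$ is at most $r^2-1\le3\epsilon$. Finally, let $\sigma_i$ be the value of $\sigma$ at $\boldsymbol y^i$. This point has first coordinate $r(1+\tanh a_{i+1})$, and $\theta_\epsilon<q_{J_i}(a_{i+1})\le\theta(r)$ for $i<L$. Hence

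$$\sigma_0=0,\qquad\sigma_i-\sigma_{i-1}=\Theta(\epsilon),\qquad\sigma_i=O(\sqrt\epsilon)\qquad(0<i<L).\tag{4.2}$$

For $j<p$, we describe a side $[a,b]$ by $\alpha_j=e^a$ and $\beta_j=e^b$. On its chord we have $\alpha_j\le\xi_j\le\beta_j$ and

$$\eta_j=\frac1{\alpha_j}-\frac{\xi_j-\alpha_j}{\alpha_j\beta_j},\qquad\xi_j\eta_j-1=\Big(\frac{\xi_j}{\alpha_j}-1\Big)\Big(1-\frac{\xi_j}{\beta_j}\Big).\tag{4.3}$$

The slope of the chord lies in $(-1,0)$. A split at $\boldsymbol z_j$ creates the new endpoint $\sqrt{\xi_j/\eta_j}\le\xi_j$.

Call side $j<p$ *open* if $\beta_j=100$, and *closed* otherwise. The *time* of a box is $t=\max\{\alpha_1,\alpha_2\}$. A box is *running* if:

- its $p$th side is $J_0$;
- sides 1 and 2 are open, and $\nu/4\le|\alpha_1-\alpha_2|\le\nu/2$;
- every open side has $|\alpha_j-t|\le\nu$, and every closed side has $\beta_j-\alpha_j\le2\nu$.

The box $B^0$ is running. The *leader* of a running box is the index $l\in\{1,2\}$ with $\alpha_l=t$.

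**Lemma 4.1.** *Every generated running box with $t\le2$ is split in an open side $j\ne l$, and $\alpha_j$ increases by at most $2\nu$. The right child is running. If $j\ge3$, so is the left child.*

*Proof:* By Lemma 3.4, the box is split, and its relaxed solution maximizes $G$ on the chords with $\sigma=0$. We have

$$G\le\bar G:=200p\,\eta_l+\sum_{j<p}\big(\min\{\xi_j,\xi_l+\nu\}+\eta_j\big).$$

The leader's chord has slope at most $-1/200$, so $\bar G$ strictly decreases in $\xi_l$. It follows that $\bar G$ has a unique maximizer. There $\xi_l=t$, and every other $\xi_j$ is the point of $[\alpha_j,\beta_j]$ nearest to $t+\nu$. For an open side this is $t+\nu$ itself.

Let $l'=3-l$ and $\Delta=t-\alpha_{l'}$. At this maximizer, (4.3) gives

$$\eta_{l'}-\eta_l=\frac1{\alpha_{l'}}\Big(\frac\Delta t-\frac{\Delta+\nu}{100}\Big)>0.$$

Also $\xi_{l'}>\xi_l$. Thus $G=\bar G$ at this point, which is therefore the unique maximizer of $G$.

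By (4.3), the violation of side $l'$ is at least $0.97\nu/2>3\epsilon$. The leader has violation zero, closed sides at most $\nu^2$, and the lock at most $3\epsilon$. Hence DC splits an open side $j\ne l$. Again by (4.3), this side has the least $\alpha_j$ among open sides. The new endpoint lies in $(\alpha_j,t+\nu]$. This proves the bound $2\nu$, and all assertions for $j\ge3$.

Suppose that $j=l'$, and put $\alpha=\alpha_{l'}$. The new endpoint is

$$\alpha\sqrt{\frac{1+(\Delta+\nu)/\alpha}{1-(\Delta+\nu)/100}}=\alpha+\mu(\Delta+\nu),\qquad\mu=\frac12+\frac\alpha{200}+O(\epsilon)\in[0.5,\,0.52].$$

It exceeds $t$ by $\Delta'=\mu\nu-(1-\mu)\Delta$, which lies in $[\nu/4,\nu/2]$. The right child has time $t'=t+\Delta'$. Its open sides have left ends in $[t-\Delta,t+\nu]\subseteq[t'-\nu,t'+\nu]$, so it is running. □

The remaining left children stop the clock. When side 1 has been closed in this way, side 2 begins to follow the lock instead.

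**Lemma 4.2.** *Suppose that DC splits side 1 of a running box of time $t\le2$. Then it makes $\Omega(1/\epsilon)$ splits in the subtree of the left child.*

*Proof:* Side 2 is the leader, so its left end is $t$. From the left child, follow right children until the $p$th side becomes $J_{\lfloor L/2\rfloor}$. All boxes on this path are locked, and $\sigma$ is nondecreasing along it. Side 2 stays open; let $\alpha\ge t$ be its current left end. Side 1 stays within $[t-\nu,t+\nu]$, so every relaxed solution has $|\xi_1-t|\le\nu$ and $\eta_1\le1/\xi_1+\nu^2$. We claim that

$$t+\sigma-\nu\le\xi_2\le t+\sigma+2\nu.\tag{4.4}$$

By induction along the path, we may assume $\alpha\le t+\sigma+2\nu$. If the upper bound fails, then $\xi_2>\alpha$ and $\xi_2>\xi_1+\nu+\sigma$. A small move of $\boldsymbol z_2$ to the left keeps the three-term minima in (4.1) unchanged and increases $\eta_2$. This contradicts the maximality of $G$.

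If the lower bound fails, then $\sigma>\nu$ and $\xi_2<\xi_1+\sigma$. Hence $\eta_2\ge1/\xi_2>1/\xi_1-\sigma$, and so $\eta_2+2\sigma>\eta_1$. A small move of $\boldsymbol z_2$ to the right keeps the first minimum in (4.1) unchanged. It increases the summand $j=2$, which equals $\xi_2+\eta_2$, and decreases no other summand. This contradiction proves (4.4).

In particular, $\xi_2<3$. Whenever the $p$th side is split, the violation of side 2 is at most $3\epsilon$, so $\xi_2-\alpha=O(\epsilon)$ by (4.3). Only these splits change $\sigma$, and each raises it by $O(\epsilon)$. Together with (4.4), this shows that

$$\alpha\ge t+\sigma-O(\epsilon)$$

on the whole path. Consequently, each split of side 2 raises $\alpha$ by at most $\xi_2-\alpha=O(\epsilon)$.

At the end of the path, $\sigma=\Omega(\sqrt\epsilon)$ by (4.2). Thus side 2 has been split $\Omega(\epsilon^{-1/2})$ times. By Lemma 3.4(c), the left child of each of these splits causes at least $L/2=\Omega(\epsilon^{-1/2})$ further splits. □

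**Theorem 4.3.** *Fix $p\ge3$. For every sufficiently small $\epsilon$, there is an instance of [P] with $(m,n)=(6p+3,3p+1)$ and ranges at most $\ln100$ which one suitable split solves exactly, but on which DC makes $\Omega(\epsilon^{-(p-1)})$ splits.*

*Proof:* One split suffices by Lemma 3.4(d) with $k=0$.

We claim the following for $d=0,\dots,p-3$. Suppose that a generated running box has $d$ open sides of index at least 3, and time at most $2-(d+1)/p$. Then its subtree contains $\Omega(\epsilon^{-(d+1)})$ running boxes of time at most 2 in which side 1 is split.

Follow right children until the time first exceeds $2-d/p$. This happens by Lemma 4.1 and the finiteness of DC. The time increases by more than $1/p$. The left end of each open side stays within $\nu$ of the time and moves by at most $2\nu$ per split. Hence each open side is split $\Omega(1/\epsilon)$ times on this path.

For $d=0$, the splits of side 1 prove the claim. For $d>0$, fix an open side $j\ge3$. The left children of its splits have disjoint subtrees and satisfy the hypothesis for $d-1$. The claim follows by induction.

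Applying the claim to $B^0$ with $d=p-3$ gives $\Omega(\epsilon^{-(p-2)})$ splits of side 1. Their left children have no running descendants, so their subtrees are disjoint. Lemma 4.2 supplies $\Omega(1/\epsilon)$ splits in each. □

## 5. Concluding Remark

The finiteness theorem of [8] can be strengthened to the bound (2.4), whose leading term cannot be lowered. The algorithm itself can be improved to the order $\epsilon^{-p/2}$ by keeping the splitting point away from the endpoints, and no other choice of splits does better. For this class of problems, this gives a worst-case reason for safeguards of the kind described in [12].

The difference is large at ordinary tolerances. The first constraint in the numerical example of [8] has range $\ln6$. For $\epsilon=10^{-5}$, such a constraint contributes a factor of about $1.4\times10^5$ to (2.4), and about $567$ to (2.5) with bisection. The loss is also different from the cluster effect of Du-Kearfott [5], where the bounds are too weak to discard boxes. In Theorem 4.3, two boxes already give the exact optimum.

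Our instances vary with $\epsilon$. They do not determine the rate of DC on one fixed problem, and they are consistent with the experiments on random problems in [8]. Our lower bounds concern subdivision procedures based on the relaxations $\Psi(B)$, not arbitrary algorithms for [P]. Finally, we have not proved that the exponent $p-1$ in Theorem 4.3 is the largest possible for bounded $(m,n)$.
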